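\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}\def\U{\mathbb{U}}
\def\Ac{\mathcal{A}}\def\Dc{\mathcal{D}}\def\Fc{\mathcal{F}}\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}\def\Lc{\mathcal{L}}\def\Sc{\mathcal{S}}\def\Tc{\mathcal{T}}
\def\1{\mathbf{1}}\def\eps{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Brenier's theorem with full-marginals constraint\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Brenier theorem for martingale and supermartingale transport in $\R^d$ with a continuum of marginals. The reward satisfies a Spence--Mirrlees condition with respect to a strictly quasi-concave index. The optimal expected characteristics are unique and contain no diffusion. The origin of each jump is a function of its destination, given by a convex potential. There is no duality gap, and the expected characteristics of the multi-period optimizers converge. The optimum is always attained by a process whose calendar clock may pause. For $d\geq2$ the pauses cannot in general be removed: under a mirror symmetry, and for an index without critical points, no optimal martingale exists. This happens already for the marginals of planar Brownian motion.
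\end{abstract}

\tableofcontents

\section{Introduction}

Brenier's theorem \cite{Br} states that quadratic optimal transport from an absolutely continuous measure on $\R^d$ has a unique solution, and that this solution is a map built from a convex function. On the line one monotone map is optimal for every reward with $c_{xy}>0$.

Martingale optimal transport restricts the couplings to martingale laws, and its value is a model-independent price bound. The one-dimensional counterpart of Brenier's theorem is due to Beiglb\"ock and Juillet \cite{BJ} and Henry-Labord\`ere and Touzi \cite{HT}: a sign condition on $c_{xyy}$ selects a curtain coupling. A ban on short sales leads to supermartingales, for which Nutz and Stebegg \cite{NS} found two canonical couplings.

When options of all maturities are traded, a whole curve $(\mu_t)_{t\in[0,1]}$ of marginals is prescribed. Henry-Labord\`ere, Tan and Touzi \cite{HTT} iterated the left-curtain coupling along finer and finer partitions. They showed that the limit is a local L\'evy martingale, and that it is optimal; see also Juillet \cite{Ju}, and Br\"uckerhoff et al.\ \cite{BHJ} for a different reward. Bayraktar, Deng and Norgilas \cite{BDN} carried out this programme for supermartingales. The proofs in \cite{HTT,BDN} rest on explicit formulas for the one-period couplings, and need a dispersion assumption on the marginals.

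All these results concern a single asset. For $d\geq2$ there are structural results on one-period martingale couplings, by Ghoussoub et al.\ \cite{GKL}, De March and Touzi \cite{DT} and De March \cite{DM}. There is also the theory of Bass martingales \cite{BBHK,BBST}, which has two marginals and a different objective. We know of no Brenier theorem for the full-marginals problem beyond the line.

In this paper we prove one. The reward has the form $c(x,y)=G(w(x),y)-G(w(x),x)$, where $w$ is a scalar index and $\partial_\lambda G(\lambda,\cdot)$ is convex and, in the supermartingale case, decreasing. On a compact interval this includes the strict Spence--Mirrlees rewards of \cite{HTT,NS,BDN}. The basic multi-asset example is the weighted variance swap $\int_0^1w(X_{t-})\,d\tr[X]_t$. We describe a process by its \emph{flux}: the expected jumps, diffusion and drift at each time and place. Our results are the following.

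\begin{itemize}
\item The optimal flux is unique and has no diffusion. At time $t$ its jumps are given by a map from destination to origin, read off from a convex function that depends on the marginals only through $\partial_t\mu_t$ (Theorem \ref{thm:brenier}). No dispersion assumption is made.
\item The multi-period values converge to the full-marginals value, which equals the superhedging price. The fluxes of all maximizing sequences converge (Theorem \ref{thm:conv}).
\item The optimal flux is realized by a supermartingale that may keep moving while calendar time stands still. If the flux is absolutely continuous, it is realized by an ordinary local L\'evy process (Theorem \ref{thm:exist}).
\item For $d\geq2$, mirror-symmetric data and an index without critical points, the optimal martingale flux charges the mirror and the supremum is \emph{never} attained (Theorem \ref{thm:nonexist}). So the optimality of the limiting process, which is the conclusion of \cite{HTT,BDN}, fails in every higher dimension.
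\end{itemize}

The proof differs from the one-dimensional ones in two ways. First, we never solve the one-period problem. We solve a problem for the derivative $\partial_t\mu_t$, which is equivalent to a continuous-time problem with two marginals. Second, convexity of the sets $\{w\geq\lambda\}$ replaces the order of the line. It lets us discard information by conditional expectation, and this forces optimal paths to be deterministic up to a single jump.

Several ingredients come from earlier work. The bound by a running maximum is due to Hobson and Klimmek \cite{HK}, who found the one-jump optimizer for $d=1$ and a deterministic starting point. Our flux problem is of Beckmann type, and the spreading of a jump along a segment in Lemma \ref{lem:down} also appears in Bo{\l}botowski and Bouchitt\'e \cite{BB}. Irreducibility is used to obtain compactness of dual variables, as in \cite{BNT,BBST}. Martingale couplings given by backward maps were studied by Nutz et al.\ \cite{NWZ}. The relaxation by a clock is in the spirit of K\"allblad et al.\ \cite{KTT}.

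The results have three limits. Uniqueness and convergence are proved for the flux, not for the law of the process. The state space is arbitrary for martingales but compact for supermartingales. Strict quasi-concavity excludes a linear index when $d\geq2$.

Section \ref{sec:problem} sets up the problem, Section \ref{sec:main} contains the theorems and their proofs, and Section \ref{sec:ex} gives examples. The appendix constructs a process from a flux.

\section{The transport problem in $\R^d$}\label{sec:problem}

\subsection{Discrete time}

Let $E\subset\R^d$ be closed and convex, with non-empty interior $O$. Let $C\subset\R^d$ be a closed convex cone containing no line, and put $C^*:=\{h:h\cdot v\geq0\text{ for all }v\in C\}$. Throughout we assume that
$$E\text{ is compact}\qquad\text{or}\qquad C=\{0\}.$$
A \emph{supermartingale} is an $E$-valued, $L^2$-bounded, c\`adl\`ag adapted process with $X_s-\E[X_t|\Fc_s]\in C$ for $s\leq t$. Thus $C=\{0\}$ gives martingales, and $C=\R^d_+$ corresponds to a ban on short sales. As $C^*$ has interior points, the Doob--Meyer theorem gives $X=X_0+M-A$. Here $M$ is a square-integrable martingale, and $A$ is predictable, of integrable variation, with increments in $C$.

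Let $\Tc$ be the space of $C^2$ functions on $\R^d$ with bounded second derivatives. Put
$$\Kc:=\{\phi\in\Tc:\phi\text{ is convex on }E,\ -\nabla\phi\in C^*\text{ on }E\},$$
and let $\Lc$ be the space of affine functions with gradient orthogonal to $C$. All marginals, and all signed measures denoted by $\nu$, have finite second moments. We write $\nu\preceq\nu'$ if $\nu(\phi)\leq\nu'(\phi)$ for all $\phi\in\Kc$.

A \emph{plan} is a finite measure $\theta$ on $E\times E$, with finite second moments, such that the measure $\int(x-y)\,\theta(\cdot,dy)$ takes values in $C$. Write $\partial\theta$ for its second marginal minus its first. By Strassen's theorem \cite{St} (see \cite[Chapter XI]{Me} for cones on compact sets), two finite measures satisfy $\rho\preceq\rho'$ if and only if they are the marginals of a plan.

\begin{Assumption}\label{ass:c}
The reward is $c(x,y)=G(w(x),y)-G(w(x),x)$ with $G(\lambda,y)=\int_0^\lambda g_\kappa(y)\,d\kappa$, where:
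\begin{itemize}
\item[\rm(i)] $w:E\to[0,1]$ is continuous, and $w(z)>w(x)\wedge w(y)$ whenever $z$ lies strictly between distinct points $x,y\in E$;
\item[\rm(ii)] $g_\lambda(y)$ and its first two derivatives in $y$ are continuous on $[0,1]\times\R^d$, the second derivatives are bounded, and for some $\eps_0>0$
$$\nabla^2g_\lambda\geq2\eps_0I,\qquad\nabla g_\lambda\cdot v\leq-\eps_0|v|\qquad\text{on }E,\text{ for all }v\in C.$$
\end{itemize}
\end{Assumption}

This assumption is in force throughout. Let $\mu=(\mu_t)_{t\in[0,1]}$ be probability measures on $E$, and fix partitions $0=t^n_0<\dots<t^n_n=1$ with mesh tending to zero. The $n$-period problem is
$$\mathbf P_n(\mu):=\sup\ \E\sum_{k<n}c(X_k,X_{k+1}),$$
over discrete-time supermartingales with $X_k\sim\mu_{t^n_k}$. The Markovian iteration of optimal one-period couplings solves it.

\subsection{Continuous time}

The continuous-time counterpart of the sum above is
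\begin{align*}
R(X):={}&\int\nabla_yc(X_{t-},X_{t-})\cdot dX_t+\frac12\int\nabla^2_yc(X_{t-},X_{t-}):d[X]^c_t\\
&+\sum_t\big(c(X_{t-},X_t)-\nabla_yc(X_{t-},X_{t-})\cdot\Delta X_t\big).
\end{align*}
It is the reward of \cite{HTT,BDN} when $d=1$ and $c_y(x,x)=0$. Let $\Sc_\infty(\mu)$ be the set of supermartingales on $[0,1]$ with $X_t\sim\mu_t$ for all $t$, and put
$$\mathbf P_\infty(\mu):=\sup_{X\in\Sc_\infty(\mu)}\E[R(X)].$$

\begin{Definition}
An \emph{embedding} of $\mu$ is a supermartingale $(Z_s)_{s\geq0}$ together with a continuous, adapted, non-decreasing clock $T$, such that $T_0=0$, $T_\infty=1$, $Z_0\sim\mu_0$ and
$$Z_{\sigma_t}\sim\mu_t\quad\text{for all }t\in[0,1],\qquad\text{where }\sigma_t:=\inf\{s:T_s>t\},\quad Z_\infty:=\lim_{s\to\infty}Z_s.$$
We write $\mathbf P_{\rm emb}(\mu)$ for the supremum of $\E[R(Z)]$ over embeddings.
\end{Definition}

The elements of $\Sc_\infty(\mu)$ are embeddings with $T_s=s\wedge1$.

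For the dual problem, let $\Dc$ be the convex set of $\psi\in\Tc$ such that, for all $x,y\in E$,
\begin{equation}\label{eq:D}
h(x):=\nabla_yc(x,x)-\nabla\psi(x)\in C^*,\qquad c(x,y)\leq\psi(y)-\psi(x)+h(x)\cdot(y-x).
\end{equation}
Consider $\psi(t,x)=\sum_j\chi_j(t)\psi_j(x)$, where $\psi_j\in\Dc$ and $(\chi_j)$ is a finite smooth partition of unity on $[0,1]$. By It\^o's formula, every supermartingale satisfies
$$R(X)\leq\psi(1,X_1)-\psi(0,X_0)-\int_0^1\partial_t\psi(t,X_t)\,dt+\int_0^1h(t,X_{t-})\cdot dX_t .$$
This is a semi-static superhedge with positions in $C^*$. Let $\mathbf D_\infty(\mu)$ be the infimum of its price $\mu_1(\psi(1,\cdot))-\mu_0(\psi(0,\cdot))-\int_0^1\mu_t(\partial_t\psi(t,\cdot))\,dt$.

We call a signed measure $\nu$ on $E$ \emph{irreducible} if for each compact $Q\subset O$ there is $K>0$ with
\begin{equation}\label{eq:irr}
\inf_{\ell\in\Lc}\ \sup_Q|\phi-\ell|\leq K\,\nu(\phi)\qquad\text{for all }\phi\in\Kc .
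\end{equation}
This implies $\nu\succeq0$. Lemma \ref{lem:dupire} verifies it for non-degenerate local volatility models.

\begin{Assumption}\label{ass:mu}
We have $\mu_t=f(t,x)\,dx$, where $f(t,\cdot)=f(0,\cdot)+\int_0^t\dot f(s,\cdot)\,ds$ and $(1+|x|^2)\dot f\in L^1([0,1]\times E)$. For each compact $Q\subset O$, the density $f$ is bounded away from zero on $[0,1]\times Q$. For almost every $t$, the measure $\nu_t:=\dot f(t,x)\,dx$ is irreducible.
\end{Assumption}

\subsection{Fluxes}

A \emph{flux} is a triple $F=(\pi,a,\beta)$. Here $\pi$ is a measure on $\{(x,y)\in E^2:x\neq y\}$ with $\int|y-x|^2d\pi<\infty$. The finite measures $a$ and $\beta$ on $E$ take values in the positive semidefinite matrices and in $C$, respectively. A \emph{kernel} is a continuous function $k(x,y)$ with $\nabla_yk$ continuous and $\nabla^2_yk$ bounded and continuous. Put
\begin{align*}
\langle F,k\rangle:={}&\int\big(k(x,y)-k(x,x)-\nabla_yk(x,x)\cdot(y-x)\big)\,d\pi\\
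&+\frac12\int\nabla_y^2k(x,x):da-\int\nabla_yk(x,x)\cdot d\beta .
\end{align*}
We read $\phi\in\Tc$ as the kernel $\phi(y)$. We say that $F$ is a \emph{flux for $\nu$} if $\langle F,\phi\rangle=\nu(\phi)$ for all $\phi\in\Tc$. By truncation, it is enough to check this on a countable $C^2$-dense subset of $C_c^2$. Define
$$V(\nu):=\sup\{\langle F,c\rangle:F\text{ is a flux for }\nu\},$$
and call a flux for $\nu$ \emph{optimal} if it attains $V(\nu)$.

The flux of a supermartingale $Z=Z_0+M-A$ is
\begin{equation}\label{eq:flux}
\pi=\E\sum_{\Delta Z_s\neq0}\delta_{(Z_{s-},Z_s)},\qquad a=\E\int\delta_{Z_{s-}}\,d[Z]^c_s,\qquad\beta=\E\int\delta_{Z_{s-}}\,dA_s .
\end{equation}
By It\^o's formula it is a flux for ${\rm Law}(Z_\infty)-{\rm Law}(Z_0)$, and $\E[R(Z)]=\langle F,c\rangle$. In the same way a plan $\theta$ defines a flux for $\partial\theta$, with reward $\theta(c)$. For an embedding we also record $T_s$ in \eqref{eq:flux}. This gives its \emph{space-time flux}, which acts on time-dependent kernels.

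It is convenient to encode a flux by one positive measure. Let $\U$ be the disjoint union of
$$\{(x,r,e):x\in E,\ r\geq0,\ |e|=1,\ x+re\in E\}\qquad\text{and}\qquad\{(x,v):x\in E,\ v\in C,\ |v|=1\}.$$
For a kernel $k$, define $\Ac k\in C_b(\U)$ by
$$\Ac k(x,r,e):=\int_0^1(1-s)\,e\cdot\nabla_y^2k(x,x+sre)\,e\,ds,\qquad\Ac k(x,v):=-\nabla_yk(x,x)\cdot v .$$
A finite measure $\Theta$ on $\U$ defines a flux: $|y-x|^2\pi$ is the image of $\Theta|_{\{r>0\}}$ under $y=x+re$, while $a$ and $\beta$ are the $x$-marginals of $e\otimes e\,\Theta|_{\{r=0\}}$ and of $v\,\Theta$. Every flux arises in this way, and $\langle F,k\rangle=\Theta(\Ac k)$. We say that $F$ is absolutely continuous with respect to a measure if the $x$-marginal of $\Theta$ is. In this notation
$$\Kc=\{\Ac\phi\geq0\},\qquad\Dc=\{\Ac\psi\geq\Ac c\}\subset\Kc,\qquad\Ac g_\lambda\geq\eps_0,\qquad\Ac c=\int_0^{w(x)}\Ac g_\lambda\,d\lambda .$$

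Two kinds of test function give compactness. For a suitable $h_0\in C^*$, the function $\phi_0(x):=|x|^2-h_0\cdot x$ satisfies $\Ac\phi_0\geq1$. If $E$ is unbounded, let $\omega$ be smooth and convex, zero on $(-\infty,1]$ and of slope one on $[4,\infty)$. Then $\omega_i(x):=i^2\omega(|x|^2/i^2)$ belongs to $\Kc$, and
\begin{equation}\label{eq:tight}
0\leq\omega_i(x)\leq|x|^2\1_{\{|x|>i\}},\qquad\Ac\omega_i\geq\tfrac14\quad\text{on }\{|x|+r\geq20i\}.
\end{equation}
Indeed, on that set at least half of the segment $[x,x+re]$ lies outside the ball of radius $2i$, and there $\nabla^2\omega_i=2I$.

\begin{Lemma}\label{lem:dual}
If $\nu\succeq0$, then an optimal flux for $\nu$ exists, and $V(\nu)=\inf_{\psi\in\Dc}\nu(\psi)$.
\end{Lemma}
\begin{proof}
The inequality $\leq$ is clear. For $q\in C_b(\U)$ put $p(q):=\inf\{\nu(\psi):\psi\in\Tc,\ \Ac\psi\geq q\}$. Any such $\psi$ has $\psi+\|q\|\phi_0\in\Kc$. So $p$ is sublinear, with $|p(q)|\leq\|q\|\,\nu(\phi_0)$. The Hahn--Banach theorem gives a linear $\Theta\leq p$ with $\Theta(\Ac c)=p(\Ac c)$. It is positive because $p(q)\leq0$ for $q\leq0$. It satisfies $\Theta(\Ac\phi)=\nu(\phi)$ because $p(\pm\Ac\phi)\leq\pm\nu(\phi)$. Finally it is a measure, either because $\U$ is compact or by \eqref{eq:tight}.
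\end{proof}

The next lemma is proved in the appendix.

\begin{Lemma}\label{lem:super}
Let $(\rho_t)_{t\in[0,1]}$ be probability measures on $E$. Let $(F_t)$ be a measurable family of fluxes with $\rho_t(\phi)-\rho_0(\phi)=\int_0^t\langle F_s,\phi\rangle\,ds$ for all $t$ and all $\phi\in\Tc$. Then $(\rho_t)$ has an embedding $(Z,T)$ with space-time flux $F_t\,dt$. It solves a martingale problem with bounded coefficients, is quasi-left-continuous, and is constant after an integrable time.

If $F_t\ll\rho_t$ for almost every $t$, then $X_t:=Z_{\sigma_t}$ also has space-time flux $F_t\,dt$. Its differential characteristics are the densities $dF_t/d\rho_t$, evaluated at $X_{t-}$.
\end{Lemma}

Given a flux $F$ for $\rho_1-\rho_0$, we may take $\rho_t=(1-t)\rho_0+t\rho_1$ and $F_t=F$. We obtain a supermartingale from $\rho_0$ to $\rho_1$ with flux $F$, which we call a \emph{realization} of $F$.

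\section{Main results}\label{sec:main}

We first identify the optimal flux for a single $\nu$. We then integrate in time, and finally ask whether an optimal process exists.

\subsection{Characterization of the optimal flux}

Let $\psi:E\to(-\infty,\infty]$ be convex, lower semicontinuous and finite on $O$. For $\lambda\in[0,1]$, a \emph{$\lambda$-minorant} is a function $P=G(\lambda,\cdot)+\ell$, with $\ell$ affine, $-\nabla\ell\in C^*$ and $P\leq\psi$ on $E$. It \emph{touches} at $y$ if $P(y)=\psi(y)$. For $y\in O$ put
$$W(y):=\sup\{\lambda:\text{some $\lambda$-minorant touches at }y\},\qquad J:=\{y\in O:W(y)>w(y)\}.$$

\begin{Theorem}\label{thm:brenier}
Let $\nu$ be irreducible, with $\nu^+$ absolutely continuous. Then there is exactly one optimal flux $\hat F=(\hat\pi,\hat a,\hat\beta)$ for $\nu$, and there is a convex function $\psi$ with the following properties.
\begin{itemize}
\item[\rm(i)] For $\nu^+$-almost every $y\in J$, exactly one $W(y)$-minorant touches at $y$. It touches at exactly one point $S(y)$ of $\{w\geq W(y)\}$, and $w(S(y))=W(y)$.
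\item[\rm(ii)] We have $\hat a=0$ and $\hat\pi=(S,{\rm id})_\#(\nu^+|_J)$.
\end{itemize}
\end{Theorem}

For martingales and $g_\lambda(y)=|y|^2$, the $\lambda$-minorants are the paraboloids of opening $\lambda$ below $\psi$. One takes the most curved of those that touch at $y$. The jump to $y$ starts from its contact point of highest index.

The proof takes five lemmas. The first two hold without irreducibility or absolute continuity.

\begin{Lemma}\label{lem:down}
If a flux is optimal, then $w(y)<w(x)$ for $\pi$-almost all $(x,y)$.
\end{Lemma}
\begin{proof}
Take a point $(x,r,e)\in\U$ with $r>0$ and $w(x+re)\geq w(x)$. Replace unit mass there by the measure $\int_0^12(1-s)\,\delta_{(x+sre,0,e)}\,ds$. For $\phi\in\Tc$ the integral of $\Ac\phi$ does not change. The integral of $\Ac c$ increases by
$$\int_0^1(1-s)\int_{w(x)}^{w(x+sre)}e\cdot\nabla^2g_\lambda(x+sre)\,e\,d\lambda\,ds,$$
which is positive by Assumption \ref{ass:c}. So an optimal $\Theta$ does not charge such points.
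\end{proof}

For a supermartingale $(Z_s)_{s\geq0}$ we write
$$Y:=Z_\infty,\qquad\Lambda:=\sup_sw(Z_s),\qquad\tau_\lambda:=\inf\{s:w(Z_s)>\lambda\}.$$

\begin{Lemma}\label{lem:paths}
Let $Z$ be a supermartingale whose flux is optimal. There is a measurable function $\gamma$ such that, almost surely:
\begin{itemize}
\item[\rm(i)] $Z$ has at most one jump, and is constant after it;
\item[\rm(ii)] before the jump $w(Z)$ is non-decreasing, and $Z$ is constant on every interval where $w(Z)$ is;
\item[\rm(iii)] before the jump, $Z_s=\gamma(Z_0,w(Z_s))$ whenever $w(Z_s)<\Lambda$;
\item[\rm(iv)] $[Z]^c=0$.
\end{itemize}
\end{Lemma}
\begin{proof}
\emph{Step 1: an upper bound.} By It\^o's formula, $g_\lambda(Z)-g_\lambda(Z_0)$ is the sum of a uniformly integrable martingale and
$$B^\lambda:=\sum\big(\Delta g_\lambda(Z)-\nabla g_\lambda(Z_-)\cdot\Delta Z\big)+\frac12\int\nabla^2g_\lambda(Z_-):d[Z]^c-\int\nabla g_\lambda(Z_-)\cdot dA.$$
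We have $dB^\lambda\geq\eps_0(d\tr[Z]+|dA|)$. Since $w(Z_{s-})>\lambda$ implies $s>\tau_\lambda$,
\begin{equation}\label{eq:upper}
\E[R(Z)]=\int_0^1\E\int\1_{\{w(Z_{s-})>\lambda\}}\,dB^\lambda_s\,d\lambda\leq\int_0^1\E\big[g_\lambda(Y)-g_\lambda(Z_{\tau_\lambda})\big]\,d\lambda .
\end{equation}

\emph{Step 2: a competitor.} Note that $\{\tau_\lambda=\infty\}=\{\Lambda\leq\lambda\}$. Let $\Gc_\lambda\subset\Fc_{\tau_\lambda}$ be generated by $Z_0$ and the $\Fc_\infty$-measurable subsets of this event. These $\sigma$-fields increase, so $\hat Z_\lambda:=\E[Z_{\tau_\lambda}|\Gc_\lambda]$ is a supermartingale in $\lambda$. It equals $Y$ on $\{\Lambda\leq\lambda\}$. On $\{\Lambda>\lambda\}$ it equals
\begin{equation}\label{eq:gamma}
\gamma(Z_0,\lambda):=\frac{\E[Z_{\tau_\lambda}\1_{\{\Lambda>\lambda\}}|Z_0]}{\P[\Lambda>\lambda|Z_0]}=\frac{\E[Z_{\tau_\lambda}|Z_0]-\E[Y\1_{\{\Lambda\leq\lambda\}}|Z_0]}{\P[\Lambda>\lambda|Z_0]} .
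\end{equation}
We use a regular conditional law here, so both $Z_{\tau_\lambda}$ and $\hat Z_\lambda$ are right-continuous in $\lambda$. The set $\{w\geq\lambda\}$ is closed and convex, so $w(\hat Z_\lambda)\geq\lambda$ on $\{\Lambda>\lambda\}$.

Consider the discrete supermartingale $Z_0,\hat Z_0,\hat Z_{1/n},\dots,\hat Z_1=Y$. Its first step has non-negative expected reward. It can move from $\hat Z_{k/n}$ only if $w(\hat Z_{k/n})\geq k/n$. Its expected reward is therefore at least
$$\sum_{k<n}\int_0^{k/n}\E\big[g_\lambda(\hat Z_{(k+1)/n})-g_\lambda(\hat Z_{k/n})\big]\,d\lambda=\int_0^1\E\big[g_\lambda(Y)-g_\lambda(\hat Z_{\lceil n\lambda\rceil/n})\big]\,d\lambda .$$
Let $n\to\infty$, using $\sup|Z|\in L^2$. Optimality of $Z$ and Jensen's inequality give
$$\E[R(Z)]\geq\int_0^1\E\big[g_\lambda(Y)-g_\lambda(\hat Z_\lambda)\big]\,d\lambda\geq\int_0^1\E\big[g_\lambda(Y)-g_\lambda(Z_{\tau_\lambda})\big]\,d\lambda .$$
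So equality holds here and in \eqref{eq:upper}. By strict convexity and right-continuity, almost surely
\begin{equation}\label{eq:det}
Z_{\tau_\lambda}=\gamma(Z_0,\lambda)\qquad\text{for all }\lambda<\Lambda .
\end{equation}

\emph{Step 3: the process stops when the index falls.} By equality in \eqref{eq:upper}, for $\lambda$ in a countable dense set, neither $d[Z]$ nor $dA$ charges $\{s>\tau_\lambda,\ w(Z_{s-})\leq\lambda\}$. Fix such a $\lambda$ and a rational $s$. On the event $\{\tau_\lambda<s,\ w(Z_s)<\lambda\}$, let $\sigma:=\inf\{r>s:w(Z_r)>\lambda\}$. Then $Z$ is constant on $[s,\sigma]$, which forces $\sigma=\infty$. Hence $Z$ is constant from any time at which $w(Z)$ is below its running maximum. By Lemma \ref{lem:down} this happens at each jump. We obtain (i) and the first half of (ii).

\emph{Step 4: no motion within a level set.} For rationals $s<s'$ put $\sigma:=s'\wedge\inf\{r\geq s:w(Z_r)\neq w(Z_s)\}$. On $(s,\sigma]$ we have $w(Z_{r-})=w(Z_s)$, so this interval contributes $\E[c(Z_s,Z_\sigma)]$ to the expected reward. Replace its contribution to the flux by the flux of the plan ${\rm Law}(Z_s,Z_\sigma)$. The result is again optimal. By Lemma \ref{lem:down}, either $Z_\sigma=Z_s$ or $w(Z_\sigma)<w(Z_s)$. This completes (ii), and (iii) follows from \eqref{eq:det}.

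\emph{Step 5: no diffusion.} The function $\lambda\mapsto\E[Z_{\tau_\lambda}|Z_0]$ has increments in $-C$, hence finite variation. By \eqref{eq:gamma}, $\gamma(Z_0,\cdot)$ almost surely has finite variation on $[0,\lambda]$ for each $\lambda<\Lambda$. So $Z$ has finite variation on each such $[0,\tau_\lambda]$. Once $w(Z)$ reaches $\Lambda$, the path is constant apart from its jump. This proves (iv).
\end{proof}

Let $Z$ be any supermartingale with $[Z]^c=0$ and with $\pi$ finite. Let $N(ds,dy)$ be the compensator of $\sum_{\Delta Z_s\neq0}\delta_{(s,Z_s)}$. Its total mass $|N|$ is integrable. By the canonical representation \cite[II.2.38]{JS}, $Z$ has integrable variation and its continuous part is
\begin{equation}\label{eq:cont}
Z^\circ:=Z-Z_0-\sum\Delta Z=-A-\iint(y-Z_{s-})\,N(ds,dy).
\end{equation}

We now take $\nu$ as in Theorem \ref{thm:brenier}, scaled so that $\nu^\pm$ are probability measures. By Lemma \ref{lem:dual} there are $\psi_n\in\Dc$ with $\sum_n(\nu(\psi_n)-V(\nu))<\infty$. Adding elements of $\Lc$ preserves these properties. By \eqref{eq:irr} we may thus assume, after passing to a subsequence, that $\psi_n$ converges locally uniformly on $O$ to a convex function $\psi$. We extend $\psi$ to $E$ by its limits along segments from the interior. Let $h_n$ be associated with $\psi_n$ by \eqref{eq:D}, and put
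$$P^n_x(y):=\psi_n(x)+c(x,y)-h_n(x)\cdot(y-x)\leq\psi_n(y).$$

In the next three lemmas, $F=(\pi,a,\beta)$ is any optimal flux for $\nu$, and $Z$ is a realization of $F$ from $\nu^-$ to $\nu^+$. By Lemma \ref{lem:paths}, $a=0$ and the second marginal of $\pi$ is at most $\nu^+$. Moreover,
\begin{equation}\label{eq:slack}
\sum_n\Big(\int\big(\psi_n(y)-P^n_x(y)\big)\,d\pi+\int h_n\cdot d\beta\Big)=\sum_n\langle F,\psi_n-c\rangle<\infty,
\end{equation}
and all terms are non-negative.

\begin{Lemma}\label{lem:pot}
\begin{itemize}
\item[\rm(i)] $W$ is upper semicontinuous and $W\geq w$ on $O$. For $y\in O$ and $\lambda\leq W(y)$, some $\lambda$-minorant $P$ touches at $y$ and satisfies
\begin{equation}\label{eq:gap}
\psi-P\geq\eps_0(W(y)-\lambda)\,|\cdot-y|^2 .
\end{equation}
If $\psi$ is differentiable at $y$, no other $\lambda$-minorant touches at $y$.
\item[\rm(ii)] A $\lambda$-minorant touches at no more than one point of $\{w\geq\lambda\}$.
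\item[\rm(iii)] For $\pi$-almost all $(x,y)$, the functions $P^n_x$ converge to a $w(x)$-minorant that touches at $x$ and at $y$. Moreover $\psi$ is differentiable at $y$, $y\in J$ and $w(x)=W(y)$.
\end{itemize}
\end{Lemma}
\begin{proof}
We use the following fact several times. Suppose affine functions $\ell_k$ are uniformly bounded above near $y\in O$, and $\ell_k(y_k)$ is bounded for some $y_k\to y$. Then $(\ell_k)$ has a convergent subsequence.

(i) By this fact the supremum defining $W$ is attained and upper semicontinuous. Any limit point of $(P^n_y)$ is a $w(y)$-minorant touching at $y$, so $W\geq w$. From a $W(y)$-minorant touching at $y$, subtract
$$\int_\lambda^{W(y)}\big(g_\kappa-g_\kappa(y)-\nabla g_\kappa(y)\cdot(\cdot-y)\big)\,d\kappa .$$
The result is a $\lambda$-minorant satisfying \eqref{eq:gap}. At a point of differentiability, tangency determines the affine part.

(ii) Suppose $P$ touches at distinct points $x_1,x_2$ of $\{w\geq\lambda\}$. Their midpoint $x_0$ has $w(x_0)>\lambda$. Fix $o\in O$ and put $x_i^\delta:=(1-\delta)x_i+\delta o\in O$. For small $\delta$, part (i) gives a $\lambda$-minorant $P^\delta$ touching at $x_0^\delta$. The affine function $P^\delta-P$ is non-negative at $x^\delta_0$. So \eqref{eq:gap} gives
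$$\tfrac12(\psi-P)(x_1^\delta)+\tfrac12(\psi-P)(x_2^\delta)\geq\tfrac14\eps_0\big(w(x_0^\delta)-\lambda\big)|x_1^\delta-x_2^\delta|^2 .$$
As $\delta\to0$ the left side tends to zero and the right side does not.

(iii) For $\pi$-almost all $(x,y)$, the point $y$ lies in $O$, $\psi$ is differentiable there, $w(y)<w(x)$, and $\psi_n(y)-P^n_x(y)\to0$. Every limit point of $(P_x^n)$ is then a $w(x)$-minorant touching at $y$. By (i) the sequence converges, say to $P$, and $\psi_n(x)=P^n_x(x)\to P(x)$. Convexity of $\psi_n$ gives $\psi((1-s)y+sx)\leq(1-s)\psi(y)+sP(x)$ for $s<1$. Letting $s\uparrow1$ shows that $P$ touches at $x$. As $x\neq y$, \eqref{eq:gap} forces $W(y)=w(x)>w(y)$.
\end{proof}

Thus every jump ends at some $y\in J$ and starts from $S(y)$. The next lemma shows that $J$ cannot be reached in any other way.

\begin{Lemma}\label{lem:land}
Almost surely on $\{Y\in J\}$, the process $Z$ has a jump.
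\end{Lemma}
\begin{proof}
Let $\Gamma$ be a Borel set that carries $\pi$ and on which Lemma \ref{lem:pot}(iii) holds. Fix $y\in J$ at which $\psi$ has a second-order expansion. By Alexandrov's theorem, this is the case for $\nu^+$-almost every $y\in J$. Put $2\eta:=W(y)-w(y)$. We claim that there are an open ball $B$ around $y$ and a constant $K$ such that
\begin{equation}\label{eq:local}
|\beta|(B)=0,\qquad|y'-x|\leq K|x-y|\quad\text{for all }(x,y')\in\Gamma\text{ with }x\in B.
\end{equation}

Since $\nabla_yG(W(y),y)-\nabla\psi(y)\in C^*$, we have $(\nabla_yc(y,y)-\nabla\psi(y))\cdot v\geq2\eps_0\eta|v|$ for $v\in C$. Also $\nabla\psi_n(x)\to\nabla\psi(y)$ as $(n,x)\to(\infty,y)$, by \cite[Theorem 24.5]{Ro}. Hence $h_n\cdot v\geq\eps_0\eta|v|$ on a ball around $y$, for all large $n$. By \eqref{eq:slack}, $\beta$ vanishes on this ball.

Now let $(x,y')\in\Gamma$, with $r:=|x-y|$ so small that $w(x)\leq W(y)-\eta$. Let $P$ be the $w(x)$-minorant touching at $x$ and $y'$, and let $P'$ be the one touching at $y$. The convex function $P'$ lies above the tangent plane of $\psi$ at $y$. So $\psi-P'\leq K_1|\cdot-y|^2$ near $y$, with $K_1$ and the neighbourhood independent of $x$. The affine function $\ell:=P-P'$ satisfies
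$$\ell\leq\psi-P',\qquad\ell(x)\geq0,\qquad\ell(y)\leq0,\qquad\ell(y')\geq\eps_0\eta|y'-y|^2,$$
the last by \eqref{eq:gap}. On the ball of radius $r$ around $x$ we get $\ell\leq4K_1r^2$, and hence $|\nabla\ell|\leq4K_1r$. (If $r=0$ then $P=P'$.) Therefore $\eps_0\eta|y'-y|^2\leq4K_1r|y'-y|$, which proves \eqref{eq:local}.

Almost surely $|N|<\infty$, the measure $N(ds,dy')$ is carried by $\{(Z_{s-},y')\in\Gamma\}$, and $dA$ is carried by $\{Z_{s-}\in{\rm supp}\,\beta\}$. Also $Z_0\neq Y$, because $\nu^-\perp\nu^+$. Take such a path with no jump and with $Y=y$ as above. By \eqref{eq:cont} and \eqref{eq:local},
$$|dZ_s|\leq K|Z_s-y|\,N(ds,E)\qquad\text{while }Z_s\in B.$$
So $\log|Z_s-y|$ has variation at most $K|N|$ while $Z_s\in B\setminus\{y\}$. The path can neither reach $y$ nor converge to it, a contradiction.
\end{proof}

It remains to determine the drift, which is needed only if $C\neq\{0\}$. Let $\xi$ be the position of $Z$ just before its jump, with $\xi=Y$ if there is no jump.

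\begin{Lemma}\label{lem:drift}
Let $u:E\to\R^d$ be bounded and continuous. There are universally measurable functions $H_\delta:E\to\R$, not depending on $F$ or $Z$, such that almost surely
$$H_\delta(Z_0)-H_\delta(\xi)\longrightarrow\int u(Z_{s-})\cdot dZ^\circ_s\qquad\text{as }\delta\downarrow0.$$
The left side is bounded in absolute value by $\|u\|_\infty$ times the variation of $Z$.
\end{Lemma}
\begin{proof}
Call a supermartingale with flux $F'$ \emph{calibrated} if $\langle F',\psi_n-c\rangle\to0$. Its flux is then optimal, since each competitor has reward at most $\langle F',\psi_n\rangle$. So Lemma \ref{lem:paths} applies to it. As $\Ac(\psi_n-c)\geq0$, calibration is preserved by stopping and by finite mixtures. It is also preserved by restarting at a stopping time, conditionally on an event of positive probability known at that time.

Write $x\to x'$ if some calibrated supermartingale started at $x$ has, with positive probability, no jump and final value $x'$. By stopping, it is enough that it visit $x'$ before any jump with positive probability. By Lemmas \ref{lem:super} and \ref{lem:paths}(i), $x\to x'$ holds if and only if there are a probability measure $\rho$ and a flux $F'$ for $\rho-\delta_x$ with
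$$\langle F',\psi_n-c\rangle\to0,\qquad\rho(\{x'\})>\pi'(E\times\{x'\}).$$
These conditions are Borel in $(x,x',\rho,\Theta')$, so the relation is analytic. It is reflexive. It is also transitive: to a flux witnessing $x\to x'$, add a small multiple of a flux witnessing $x'\to x''$.

Suppose that $x\to x'$, $x\to x''$ and $w(x')\leq w(x'')$. Apply Lemma \ref{lem:paths} to the mixture of the two processes. Both follow the same curve before their jumps. So $x'=x''$ if the levels agree. Otherwise the second process passes through $x'$ on its way to $x''$, and restarting it there gives $x'\to x''$.

It follows that $\{x':x\to x'\}$ is a continuous curve $\gamma_x$, parametrized by the value of $w$ on an interval $I_x$ with left endpoint $w(x)$. It has finite variation on compact subintervals. If $x\to x'$, then $\gamma_{x'}$ is the part of $\gamma_x$ from level $w(x')$ onwards. Define
$$H_\delta(x):=\int_{I_x\cap[0,\,\sup I_x-\delta]}u(\gamma_x)\cdot d\gamma_x .$$
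The graph of $(x,\lambda)\mapsto\gamma_x(\lambda)$ is analytic, so $H_\delta$ is universally measurable, being a limit of Riemann sums. If $x\to x'$, then $H_\delta(x)-H_\delta(x')$ is the integral of $u$ over a part of the arc from $x$ to $x'$. As $\delta\downarrow0$ it tends to the integral over the whole arc.

It remains to check that $Z_0\to\xi$ almost surely. By \eqref{eq:slack}, the process $Z$ conditioned on $Z_0=x$ is calibrated for $\nu^-$-almost every $x$. Under this law let $\bar\lambda$ be the essential supremum of $\Lambda$. If $\bar\lambda=w(x)$ then $\xi=x$, so assume $\bar\lambda>w(x)$. If $\Lambda<\bar\lambda$, the point $\xi$ is visited by all paths with a larger maximum, and these have positive probability. On $\{\Lambda=\bar\lambda\}$ the point $\xi=\gamma(x,\bar\lambda-)$ is deterministic. By quasi-left-continuity it is visited before any jump, at time $\lim_{\lambda\uparrow\bar\lambda}\tau_\lambda$. So either this event is null or $x\to\xi$ on it.
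\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:brenier}]
An optimal flux exists by Lemma \ref{lem:dual}. Let $F$ be any optimal flux. Lemma \ref{lem:paths} gives $a=0$. By Lemmas \ref{lem:pot} and \ref{lem:land}, $Z$ jumps exactly when $Y\in J$, and the jump then starts from $S(Y)$. This proves (i) and (ii). In particular $\pi$ is the same for all optimal fluxes.

So is the law of $\xi$, which is $S_\#(\nu^+|_J)+\nu^+|_{E\setminus J}$. By truncating $H_\delta$ and using dominated convergence, we see that $\E[H_\delta(Z_0)-H_\delta(\xi)]$ depends only on the laws of $Z_0$ and $\xi$. By Lemma \ref{lem:drift} and \eqref{eq:cont}, the quantity
$$\E\int u(Z_{s-})\cdot dZ^\circ_s=-\int u\cdot d\beta-\int u(x)\cdot(y-x)\,d\pi$$
does not depend on $F$. Hence $\beta$ is unique.
\end{proof}

\subsection{Convergence and duality}

Under Assumption \ref{ass:mu}, let $\hat F_t=(\hat\pi_t,0,\hat\beta_t)$ be the optimal flux for $\nu_t$. We attach a space-time flux to an $n$-period supermartingale by placing the flux of ${\rm Law}(X_k,X_{k+1})$ at time $t^n_k$.

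\begin{Theorem}\label{thm:conv}
Suppose that Assumption \ref{ass:mu} holds. Then
\begin{equation}\label{eq:value}
\lim_{n\to\infty}\mathbf P_n(\mu)=\mathbf P_\infty(\mu)=\mathbf P_{\rm emb}(\mu)=\mathbf D_\infty(\mu)=\int_0^1V(\nu_t)\,dt .
\end{equation}
An embedding, and in particular an element of $\Sc_\infty(\mu)$, is optimal if and only if its space-time flux is $\hat F_t\,dt$.

Let $\bar F^n$ be the space-time fluxes of embeddings, or of $n$-period supermartingales with marginals $(\mu_{t^n_k})$, whose expected rewards tend to \eqref{eq:value}. Then $\langle\bar F^n,k\rangle\to\int_0^1\langle\hat F_t,k(t,\cdot,\cdot)\rangle\,dt$ for every time-dependent kernel $k$.
\end{Theorem}

The optimal flux may be singular while the marginals have densities, so the lower bounds need an approximation. Call a plan \emph{regular} if it has compact support in $O\times O$ and its marginals have bounded densities.

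\begin{Lemma}\label{lem:reg}
There is a sequence $(\theta_j)$ of regular plans, with $\theta_1=0$, such that
$$V(\nu)=\sup\{\theta_j(c):\partial\theta_j\preceq\nu\}$$
for every absolutely continuous irreducible $\nu$.
\end{Lemma}
\begin{proof}
Exhaust $O$ by compact sets $Q$. For each $Q$, take a countable weakly dense subset of the regular plans supported in $Q\times Q$. Let $(\theta_j)$ list all of these. The inequality $\geq$ follows from Lemma \ref{lem:dual}, since $\theta_j(c)\leq\partial\theta_j(\psi)\leq\nu(\psi)$ for $\psi\in\Dc$.

For the converse, scale $\nu^\pm$ to mass one and let $Z$ realize an optimal flux. We make four changes, each of which alters the reward by an arbitrarily small amount.

First, sample $Z$ on a fine finite grid of $[0,\infty]$, obtaining $Z_0,\dots,Z_m=Y$. The expected discrete reward converges to $\E[R(Z)]$ by Dynkin's formula and dominated convergence, since $Z$ has bounded coefficients and stops at an integrable time.

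Second, for $k\geq1$ replace $Z_k$ by $(1-\eps)Z_k+\eps\E[Y|\Fc_k]$. This is an $O$-valued supermartingale with the same endpoints. Summing the laws of consecutive pairs gives a plan $\theta$ on $O\times O$ with $\partial\theta=\nu$.

Third, replace $y$ by its conditional expectation under $\theta$, given $x$ and a fine finite partition in $y$. Each $x$ now has finitely many targets, all in $O$. Discard $x$ if it or one of its targets lies outside a large compact subset of $O$. By Jensen's inequality the new plan, still denoted by $\theta$, satisfies $\partial\theta\preceq\nu$.

Fourth, averaging the translates of $\theta$ by small vectors $(z,z)$ gives regular plans. So there are regular plans $\theta^i\to\theta$, all supported in one compact set $Q\times Q$. By \eqref{eq:irr} and convexity, the functions $\phi\in\Kc$ with $\nu(\phi)\leq1$ are uniformly bounded and Lipschitz on $Q$, modulo $\Lc$. Both $\partial\theta^i$ and $\partial\theta$ vanish on $\Lc$. Hence there are $\eps_i\to0$ with
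$$|(\partial\theta^i-\partial\theta)(\phi)|\leq\eps_i\,\nu(\phi)\qquad\text{for all }\phi\in\Kc.$$
Apply this with $(1-\eps)\theta$ in place of $\theta$, and with the $\theta^i$ taken from our list. Then $\partial\theta^i\preceq\nu$ for large $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
\emph{Step 1: the dual value.} For each $K$, the set of $\psi\in\Dc$ with $|\psi|\leq K(1+|x|^2)$ is separable under locally uniform convergence. So $V(\nu)=\inf_j\nu(\psi^j)$ for a fixed sequence $\psi^j\in\Dc$ and all $\nu\succeq0$. In the same way, $\preceq$ can be tested on countably many functions. In particular $t\mapsto V(\nu_t)$ is measurable and integrable. Write $\bar V$ for its integral.

The price of the superhedge $\sum_j\chi_j\psi^j$ is $\sum_j\int\chi_j(t)\nu_t(\psi^j)\,dt$. Every price is thus at least $\bar V$. Choose at each $t$ the best of the first $m$ functions $\psi^j$, mollify the indicators of this choice, and let $m\to\infty$. This gives $\mathbf D_\infty(\mu)=\bar V$.

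\emph{Step 2: upper bounds.} Suppose a finite measure $\bar\Theta$ on $[0,1]\times\U$ satisfies
\begin{equation}\label{eq:FP}
\int\chi(t)\Ac\phi\,d\bar\Theta=\int_0^1\chi(t)\nu_t(\phi)\,dt\qquad\text{for all }\chi\in C([0,1]),\ \phi\in\Tc .
\end{equation}
Taking $\phi=\phi_0$ shows that its time marginal is absolutely continuous. So $\bar\Theta=dt\,\Theta_t$, and $\Theta_t$ defines a flux for $\nu_t$ for almost every $t$. Therefore $\bar\Theta(\Ac c)\leq\bar V$. By Theorem \ref{thm:brenier}, equality holds if and only if this flux is $\hat F_t$ for almost every $t$.

The space-time flux of an embedding satisfies \eqref{eq:FP}, by It\^o's formula on $[0,\sigma_t]$. The $n$-period fluxes satisfy it in the limit $n\to\infty$. In both cases the total mass is at most $(\mu_1-\mu_0)(\phi_0)$, and \eqref{eq:tight} gives tightness. All limit points satisfy \eqref{eq:FP}. Hence $\mathbf P_\infty\leq\mathbf P_{\rm emb}\leq\bar V$ and $\limsup\mathbf P_n\leq\bar V$. The assertions about fluxes also follow, once \eqref{eq:value} is known.

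\emph{Step 3: lower bounds.} Let $\eps>0$. By Lemma \ref{lem:reg} there is a measurable function $j(t)$, taking finitely many values, such that
$$\partial\theta_{j(t)}\preceq\nu_t\quad\text{for almost every }t,\qquad\int_0^1\theta_{j(t)}(c)\,dt\geq\bar V-\eps .$$
For an interval $I=[t^n_k,t^n_{k+1}]$ put $\theta^I:=\int_I\theta_{j(t)}\,dt$. Its first marginal has density $O(|I|)$ and is supported in a fixed compact subset of $O$. For large $n$ it is therefore at most $\mu_{t^n_k}$. Leaving the remaining mass in place gives a plan from $\mu_{t^n_k}$ to $\mu_{t^n_k}+\partial\theta^I\preceq\mu_{t^n_{k+1}}$. Compose it with a plan from there to $\mu_{t^n_{k+1}}$. This does not lower the reward, because $c(x,\cdot)\in\Kc$. Markovian iteration gives $\mathbf P_n\geq\bar V-\eps$.

In continuous time, put $\nu_t':=\nu_t-\partial\theta_{j(t)}\succeq0$. By Strassen's theorem and measurable selection, there are plans $\theta'_t$ from $(\nu_t')^-$ to $(\nu_t')^+$. The flux of $\theta_{j(t)}+\theta_t'$ is a flux for $\nu_t$, and is absolutely continuous with respect to $\mu_t$. Its reward is at least $\theta_{j(t)}(c)$. Lemma \ref{lem:super} gives $\mathbf P_\infty\geq\bar V-\eps$.
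\end{proof}

\subsection{Existence and non-existence of an optimal process}

\begin{Theorem}\label{thm:exist}
Suppose that Assumption \ref{ass:mu} holds. Then an optimal embedding exists. Every optimal embedding has paths of finite variation with finitely many jumps.

If $\hat F_t$ is absolutely continuous for almost every $t$, write $\hat\pi_t=\mu_t(dx)\kappa_t(x,dy)$ and $\hat\beta_t=b_t\mu_t$. Then $\mathbf P_\infty(\mu)$ is attained by a solution of the martingale problem for
$$\phi\mapsto\int\big(\phi(y)-\phi(x)-\nabla\phi(x)\cdot(y-x)\big)\,\kappa_t(x,dy)-b_t(x)\cdot\nabla\phi(x).$$
\end{Theorem}
\begin{proof}
Step 2 above, applied to a maximizing sequence, gives a measurable version of $t\mapsto\hat F_t$. Apply Lemma \ref{lem:super} and Theorem \ref{thm:conv}. The path properties follow from \eqref{eq:cont}, since $\hat a_t=0$ and $\int_0^1\hat\pi_t(E^2)\,dt\leq\int_0^1\nu_t^+(E)\,dt<\infty$.
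\end{proof}

In dimension one, absolute continuity holds for the rewards of \cite{HTT,BDN}; see Section \ref{sec:one}. In higher dimensions it can fail for the smoothest data, and the optimizer can disappear. Let $\Pi:=\{x_d=0\}$, and let $x\mapsto\bar x$ be the reflection in $\Pi$.

\begin{Theorem}\label{thm:nonexist}
Let $d\geq2$ and $C=\{0\}$, and suppose that Assumption \ref{ass:mu} holds. Suppose that $E$, $w$, all $g_\lambda$ and all $\mu_t$ are invariant under the reflection, and that $w$ is differentiable on $O$ with $\nabla w\neq0$. Then $\hat\pi_t(\Pi\times E)>0$ for almost every $t$, and no martingale attains $\mathbf P_\infty(\mu)$.
\end{Theorem}
\begin{proof}
In Steps 1--3 we fix $t$ with $\nu=\nu_t$ irreducible and symmetric, and write $\pi=\hat\pi_t$. Averaging $\psi_n$ with its reflection, we may assume that $\psi$ is symmetric.

\emph{Step 1: no jump crosses the mirror.} Take $(x,y)$ as in Lemma \ref{lem:pot}(iii). Let $P=G(w(x),\cdot)+\ell$ be the minorant touching at $x$ and $y$, and put $q:=\partial_d\ell$. At a touching point $z$ we have $P(\bar z)\leq\psi(\bar z)=P(z)$, that is, $qz_d\geq0$. If $q\neq0$, it follows that $x_dy_d\geq0$. If $q=0$, then $P$ also touches at $\bar x$, so $x=\bar x$ by Lemma \ref{lem:pot}(ii). In both cases $x_dy_d\geq0$.

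\emph{Step 2: some jumps start on the mirror.} Let $U$ be the last coordinate of a realization of $\hat F_t$ from $\nu^-$ to $\nu^+$, after scaling. It has finite variation, hence no local time. With ${\rm sgn}(0)=0$, Tanaka's formula and Step 1 give
$$|U_\infty|-|U_0|=\int{\rm sgn}(U_{s-})\,dU_s+\sum_s\1_{\{U_{s-}=0\}}|U_s| .$$
Applying \eqref{eq:irr} to $(x_d^2+\eps)^{1/2}$ and letting $\eps\to0$ shows that $\nu(|x_d|)>0$. Taking expectations, we get $\pi(\Pi\times E)>0$.

\emph{Step 3: jumps are never centred.} We claim that no non-zero measure $\pi'\leq\pi$ satisfies $\int(y-x)\,\pi'(\cdot,dy)=0$. Otherwise, disintegration and Lemma \ref{lem:pot}(iii) give a point $x$, a probability measure $\rho$ on $O\setminus\{x\}$ with mean $x$ and finite variance, and a $w(x)$-minorant $P$. This minorant touches at $x$ and at $\rho$-almost every $y$, and $\psi$ is differentiable $\rho$-almost everywhere. In particular $x\in O$.

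Put $x_k:=x+\nabla w(x)/k$, and let $P_k$ be a $w(x_k)$-minorant touching at $x_k$. Any limit point $P'$ of $(P_k)$ is a $w(x)$-minorant touching at $x$. The affine function $P-P'$ vanishes at the mean of $\rho$ and is non-negative $\rho$-almost everywhere, so it vanishes $\rho$-almost everywhere. Thus $P'$ touches at a point of differentiability where $P$ does, and $P'=P$.

It follows that the gradient of $P_k-P$ tends to zero near $x$. As $(P_k-P)(x_k)\geq0$, we get $(P_k-P)(x)\geq-o(1/k)$. Now $P_k-P$ is $\int_{w(x)}^{w(x_k)}g_\lambda\,d\lambda$ plus an affine function. For large $k$, therefore,
$$0\geq\int(P_k-P)\,d\rho\geq(P_k-P)(x)+\eps_0\big(w(x_k)-w(x)\big)\int|y-x|^2\rho(dy).$$
This is impossible, since $w(x_k)-w(x)=|\nabla w(x)|^2/k+o(1/k)$.

\emph{Step 4: conclusion.} Suppose that $X\in\Sc_\infty(\mu)$ is optimal, and let $U$ now be its last coordinate. By Theorem \ref{thm:conv} its space-time flux is $\hat F_t\,dt$. So $X$ has finitely many jumps and \eqref{eq:cont} applies. Between jumps, on an interval where $U\neq0$, Step 1 gives
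$$d|U_t|=\int{\rm sgn}(U_t)(U_t-y_d)\,N(dt,dy)\leq|U_t|\,N(dt,E).$$
Thus $\log|U|$ increases by at most $|N|<\infty$ on such an interval, and $U$ cannot leave zero continuously. If $X_t\in\Pi$ for some $t<1$, then $X$ stays in $\Pi$ for a positive length of time. But $\E\int_0^1\1_\Pi(X_t)\,dt=\int_0^1\mu_t(\Pi)\,dt=0$.

So almost surely $X_t\notin\Pi$ for all $t<1$, and the set $\{t:X_{t-}\in\Pi\}$ is finite. For bounded measurable $u$, the martingale $\int\1_\Pi(X_{t-})\,u(t,X_{t-})\cdot dX_t$ is then the sum of its jumps. Taking expectations,
$$\int_0^1\int_{\Pi\times E}u(t,x)\cdot(y-x)\,\hat\pi_t(dx,dy)\,dt=0 .$$
By Step 3, $\hat\pi_t(\Pi\times E)=0$ for almost every $t$. This contradicts Step 2.
\end{proof}

The obstruction is that the optimal flux must drift along $\Pi$ to compensate the jumps that start there. A process with absolutely continuous marginals has no time to do so, unless its clock pauses.

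\section{Examples}\label{sec:ex}

We begin with a criterion for irreducibility.

\begin{Lemma}\label{lem:dupire}
Suppose that $\nu(\phi)=\int_O\big(\frac12\alpha:\nabla^2\phi-b\cdot\nabla\phi\big)\,dx$ for all $\phi\in\Tc$. Here $\alpha$ and $b$ are continuous on $O$, $\alpha$ is positive definite, and $b$ takes values in the relative interior of $C$. Then $\nu$ is irreducible.
\end{Lemma}
\begin{proof}
For $\phi\in\Kc$ both terms of the integrand are non-negative. By homogeneity it suffices to bound the left side of \eqref{eq:irr} when $\nu(\phi)\leq1$. Let $Q\subset O$ be a convex body, fix $x_0\in Q$ and put $p:=\nabla\phi(x_0)$. The integral of $|\nabla^2\phi|$ over a convex neighbourhood of $Q$ is bounded. By Poincar\'e's inequality and the interior Lipschitz estimate for convex functions, so is $\sup_Q|\nabla\phi-p|$. Hence $-p\cdot\int_Qb\,dx$ is bounded. Since $-p\in C^*$ and $\int_Qb\,dx$ lies in the relative interior of $C$, the projection of $p$ on the span of $C$ is bounded. The rest of $p$ is the gradient of an element of $\Lc$.
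\end{proof}

\subsection{One asset}\label{sec:one}

Let $E=[0,1]$ and $C=\R_+$. As in \cite{BDN}, let $c$ be of class $C^3$, with $c(x,x)=0$, $c_{xy}>0$ and $c_{xyy}<0$ on $E^2$. Assumption \ref{ass:c} holds with $w(x)=1-x$ and $g_\lambda=-c_x(1-\lambda,\cdot)$, after subtracting $c(1,y)-c(1,x)$. The subtracted term contributes a constant to each problem. Put $u(k):=\int(k-x)^+\nu(dx)$. If $\nu$ has mass zero, then $\nu(\phi)=\int u\phi''\,dk-u(1)\phi'(1)$. So $\nu$ is irreducible as soon as $u>0$ on $(0,1]$.

The optimal flux is absolutely continuous. Indeed, put $m:=\hat\beta+\int(y-x)\,\hat\pi(\cdot,dy)$. Then
$$\int\phi'\,dm=\int(\phi(y)-\phi(x))\,d\hat\pi-\nu(\phi).$$
So the derivative of $m$ is a finite measure, and $m$ has a density. Both parts of $m$ are non-negative, by Lemma \ref{lem:down}, so each has a density.

Theorem \ref{thm:exist} therefore gives an optimal local L\'evy supermartingale. No dispersion assumption is needed, and there is no restriction on the number of phase transition curves. The same argument applies to martingales on any interval when $w$ is monotone.

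\subsection{Brownian marginals}

Let $E=\R^d$, $C=\{0\}$ and $\mu_t=\mathcal N(0,(1+t)I)$. Assumption \ref{ass:mu} holds by Lemma \ref{lem:dupire}. With $\Phi$ the standard normal distribution function, take
$$g_\lambda(y)=|y|^2,\qquad w(x)=\Phi(x_1-x_2^2-\dots-x_d^2).$$
Then $\E[R(X)]=\E\int_0^1w(X_{t-})\,d\tr[X]_t$. Theorems \ref{thm:brenier} and \ref{thm:conv} give the superhedging price of this variance swap:
$$\mathbf P_\infty(\mu)=\mathbf D_\infty(\mu)=\int_0^1\int_{J_t}W_t(y)\,|y-S_t(y)|^2\,\nu_t^+(dy)\,dt .$$
For $d=1$ it is attained by a martingale of finite variation with Brownian marginals, as in \cite{HTT}. For every $d\geq2$, Theorem \ref{thm:nonexist} shows that no martingale attains it. In particular, no limit in $\Sc_\infty(\mu)$ of the iterated optimal couplings is optimal.

\subsection{Variance swaps with one maturity}

Suppose that only $Z_0=x_0$ and an absolutely continuous terminal law $\rho$ are prescribed, with $\nu=\rho-\delta_{x_0}$ irreducible. By Lemma \ref{lem:super}, the maximum of $\E[R(Z)]$ is $V(\nu)$. Lemma \ref{lem:paths}, applied to mixtures, shows that all optimizers follow one deterministic curve from $x_0$. By Theorem \ref{thm:brenier}, an optimizer with final value $Y$ follows this curve up to the level $W(Y)$. It then jumps from $S(Y)$ to $Y$ if $Y\in J$, and stops otherwise. So the optimizer is unique up to its parametrization in time. This is a multi-asset version of the one-jump model of Hobson and Klimmek \cite{HK}.

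\appendix
\section{From fluxes to processes}

We use the following theorem of Kurtz and Stockbridge \cite{KS1}. It is a special case of \cite[Theorem 1.8]{KS2}, with no singular part.

\begin{Theorem}\label{thm:KS}
Let $\mathsf U$ be a Polish space. Let $\mathsf A:\R+C_c^2(\R^m)\to C_b(\R^m\times\mathsf U)$ be linear and continuous for the $C^2$ norm. Suppose that each $\mathsf A(\cdot,u)$ is the restriction of the generator of a conservative c\`adl\`ag Markov process. Suppose that a probability measure $\eta(z,du)\varrho(dz)$ integrates every $\mathsf A\phi$ to zero. Then there is a stationary process with marginal $\varrho$ which solves the martingale problem for $\phi\mapsto\int\mathsf A\phi(\cdot,u)\,\eta(\cdot,du)$.
\end{Theorem}

\begin{proof}[Proof of Lemma \ref{lem:super}]
Represent $F_t$ by $\Theta_t$, with $x$-marginal $\Theta_t^E$. On $[0,1]\times E$ consider the finite measure
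$$m:=dt\,(\rho_t+\Theta^E_t)(dx)+\delta_1\otimes\rho_1 .$$
Disintegrating with respect to $m$ defines an operator $L$ with bounded coefficients, zero on $\{t=1\}$, such that for bounded measurable $q(t,x)$
$$m(q\,L\phi)=\int_0^1\big(\rho_t(q\,\partial_t\phi)+\Theta_t(q\,\Ac\phi)\big)\,dt .$$
The hypothesis gives $m(L\phi)=\rho_1(\phi(1,\cdot))-\rho_0(\phi(0,\cdot))$, first for products and then for all $\phi\in C^2_c(\R^{1+d})$. So $m$ annihilates
$$\tilde L\phi:=L\phi+\1_{\{t=1\}}\big(\rho_0(\phi(0,\cdot))-\phi\big).$$
This operator is a mixture of generators of constant drifts, Brownian motions, compensated Poisson processes and jumps to a fixed point. Theorem \ref{thm:KS} gives a stationary solution with marginal $m/|m|$. For smooth cut-off functions $\chi(\cdot/i)$, both $m(|1-\chi(\cdot/i)|)$ and $m(|\tilde L\chi(\cdot/i)|)$ tend to zero. Doob's inequality then gives compact containment, so the solution has a c\`adl\`ag version with values in $[0,1]\times E$ \cite[Theorem 4.3.6]{EK}.

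The time coordinate jumps from $1$ to $0$ at mean rate $1/|m|$, and these jumps cut the path into cycles. Let $\Q$ be $|m|$ times the expected counting measure of the cycles that begin in $(0,1]$, each frozen just before its end. This is a probability measure. Under $\Q$ the process $(T,Z)$ starts from $\delta_0\otimes\rho_0$ and solves the martingale problem for $L$. Let $\zeta$ be the length of the cycle, and put $m'(q):=\E^\Q\int_0^\zeta q(T_s,Z_s)\,ds$.

The cycles that begin in $(0,n]$, cut to length $l$, are disjoint subsets of $[0,n+l]$. By stationarity, for $q\geq0$,
$$n\,\E^\Q\int_0^{\zeta\wedge l}q(T_s,Z_s)\,ds\leq(n+l)\,m(q).$$
Letting $n\to\infty$ and then $l\to\infty$ gives $m'\leq m$. In particular $\E^\Q[\zeta]<\infty$. By \cite[II.2.42]{JS}, $Z$ is a quasi-left-continuous supermartingale with characteristics given by $L$.

Cycles end at unit rate on $\{t=1\}$, so the final law of $(T,Z)$ is $m'|_{\{t=1\}}\leq\delta_1\otimes\rho_1$. Both are probability measures, so they are equal. For $\phi=t+\phi_0$, It\^o's formula now gives
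$$m'(L\phi)=1+\rho_1(\phi_0)-\rho_0(\phi_0)=m(L\phi).$$
Since $L\phi\geq1$ on $\{t<1\}$, we conclude that $m'=m$. Hence the space-time flux of $(Z,T)$ is $F_t\,dt$.

We have $dT_s=\vartheta(T_s,Z_s)\,ds$, where $\vartheta$ is the density of $dt\,\rho_t$ with respect to $m$. Therefore
$$\E^\Q\int_0^1q(t,Z_{\sigma_t})\,dt=\E^\Q\int q(T_s,Z_s)\,dT_s=\int_0^1\rho_t(q(t,\cdot))\,dt .$$
So $Z_{\sigma_t}\sim\rho_t$ for almost every $t$, and by right-continuity for all $t<1$. The case $t=1$ was shown above.

Finally, if $F_t\ll\rho_t$ for almost every $t$, then $\vartheta>0$ holds $m$-almost everywhere on $\{t<1\}$. So $T$ increases strictly until it reaches $1$, after which $Z$ is constant. Thus $X=Z_\sigma$ is a continuous time change of $Z$. It has the same space-time flux, and $(t,X_t)$ solves the martingale problem for $L/\vartheta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBHK} J. Backhoff-Veraguas, M. Beiglb\"ock, M. Huesmann and S. K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48, 2020.
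\bibitem{BBST} J. Backhoff-Veraguas, M. Beiglb\"ock, W. Schachermayer and B. Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$. arXiv:2306.11019.
\bibitem{BDN} E. Bayraktar, S. Deng and D. Norgilas. Supermartingale Brenier's theorem with full-marginals constraint. arXiv:2212.14174.
\bibitem{BJ} M. Beiglb\"ock and N. Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.
\bibitem{BNT} M. Beiglb\"ock, M. Nutz and N. Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.} 45, 2017.
\bibitem{BB} K. Bo{\l}botowski and G. Bouchitt\'e. Kantorovich--Rubinstein duality theory for the Hessian. arXiv:2412.00516.
\bibitem{Br} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{BHJ} M. Br\"uckerhoff, M. Huesmann and N. Juillet. Shadow martingales -- a stochastic mass transport approach to the peacock problem. arXiv:2006.10478.
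\bibitem{DM} H. De March. Local structure of multi-dimensional martingale optimal transport. Preprint, 2018.
\bibitem{DT} H. De March and N. Touzi. Irreducible convex paving for decomposition of multidimensional martingale transport plans. \emph{Ann. Probab.} 47, 2019.
\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GKL} N. Ghoussoub, Y.-H. Kim and T. Lim. Structure of optimal martingale transport plans in general dimensions. \emph{Ann. Probab.} 47, 2019.
\bibitem{HTT} P. Henry-Labord\`ere, X. Tan and N. Touzi. An explicit martingale version of the one-dimensional Brenier's theorem with full marginals constraint. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{HT} P. Henry-Labord\`ere and N. Touzi. An explicit martingale version of the one-dimensional Brenier theorem. \emph{Finance Stoch.} 20, 2016.
\bibitem{HK} D. Hobson and M. Klimmek. Model-independent hedging strategies for variance swaps. \emph{Finance Stoch.} 16, 2012.
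\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.
\bibitem{Ju} N. Juillet. Martingales associated to peacocks using the curtain coupling. \emph{Electron. J. Probab.} 23, 2018.
\bibitem{KTT} S. K\"allblad, X. Tan and N. Touzi. Optimal Skorokhod embedding given full marginals and Az\'ema--Yor peacocks. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{KS1} T. G. Kurtz and R. H. Stockbridge. Stationary solutions and forward equations for controlled and singular martingale problems. \emph{Electron. J. Probab.} 6, 2001.
\bibitem{KS2} T. G. Kurtz and R. H. Stockbridge. Linear programming formulations of singular stochastic control problems: time-homogeneous problems. arXiv:1707.09209.
\bibitem{Me} P.-A. Meyer. \emph{Probability and Potentials}. Blaisdell, 1966.
\bibitem{NS} M. Nutz and F. Stebegg. Canonical supermartingale couplings. \emph{Ann. Probab.} 46, 2018.
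\bibitem{NWZ} M. Nutz, R. Wang and Z. Zhang. Martingale transports and Monge maps. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{Ro} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{St} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
\end{thebibliography}

\end{document}
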